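# Optimal Round Complexity for Compressed Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCAMS (Wang, Lin and Chen, 2022) combines biased compression with an AMSGrad server step. Its guarantee needs bounded gradients, bounded heterogeneity and a compression-dissimilarity condition, and it does not cover a compressed downlink. We give a method, FedNAMS, that needs none of the three conditions. Suppose that $n$ of $m$ clients are sampled per round, and that each makes $K\ge2$ oracle calls and sends one message through an arbitrary $\delta$-contractive compressor. After a start-up phase that is logarithmic in $1/\varepsilon$, FedNAMS finds an $\varepsilon$-stationary point in
$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big[1+\frac1n\Big(s+\min\Big\{\frac s\delta,\sqrt{\frac{ms}{\delta}}\Big\}+\frac{\sqrt m}{\delta}\Big)\Big]\Big)\ \text{rounds},\qquad s=\frac{\sigma^2}{K\varepsilon^2}.$$
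This improves the best previous bound for biased compression by a factor of up to $\sqrt m$. We prove a matching lower bound for zero-respecting algorithms. If the downlink is also compressed, with parameter $\delta_d$, and idle clients receive nothing, the bracket grows by $m/(n\delta_d)$. This term is optimal too when $\delta_d\le1/\log m$ or $n=\Omega(m)$.

## 1. Introduction

In federated learning, a server trains a model on data that stay with many clients. Bandwidth is scarce, few clients are reachable at any time, and large models are usually trained with adaptive optimizers. A useful theory has to treat these features together.

Wang, Lin and Chen (2022) did so with FedCAMS. Their main theorem gives the rate $O(1/\sqrt{TKm})$ after $T$ rounds of full participation. It has four limitations:

1. It assumes bounded stochastic gradients, bounded heterogeneity, and that compression nearly commutes with averaging along the trajectory.
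2. Its leading term grows as compression becomes stronger.
3. Its partial-participation version has no speedup in $n$ or $K$.
4. It compresses only the uplink. The authors leave two-way compression with partial participation open, because idle clients lose track of the model.

SCAFCOM (Huang, Li and Li, 2024) overcame the first three for a non-adaptive server. To our knowledge it has the best guarantee for general biased compressors with client sampling. Even without noise, however, that guarantee is of order $\frac{m}{n\delta}\cdot\frac{L\Delta}{\varepsilon^2}$ rounds.

In this paper we determine the optimal number of rounds. Our contributions are as follows.

- **A faster method.** FedNAMS has the leading rate $O(1/\sqrt{TKn})$, with no dependence on the compressor, and it replaces $m/(n\delta)$ by $1+\sqrt m/(n\delta)$. It uses an AMSGrad server step with momentum and assumes only smoothness and bounded variance. One ingredient may be useful elsewhere: every $\delta$-contractive compressor yields an unbiased compressor with relative variance below $2/\delta$ that transmits a single message.
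- **Two-way compression with partial participation.** The same theorem covers biased compression in both directions, with no messages to idle clients.
- **Matching lower bounds.** For zero-respecting algorithms, which may take arbitrary local steps, every term of the one-way bound is necessary, apart from a logarithm in the start-up cost. The downlink term is necessary in the regimes stated above.

**Table 1.** Comparison of guarantees, omitting start-up costs. The third column suppresses $L,\Delta,\sigma$, and the fourth is in units of $L\Delta/\varepsilon^2$. BG, BH and CD stand for bounded gradients, bounded heterogeneity and compression dissimilarity.

| Method | Uplink compressor | Leading rate | Rounds if $\sigma=0$ | Extra assumptions |
|---|---|---|---|---|
| FedCAMS ($n=m$) | biased | $1/(\delta\sqrt{TKm})$ | – | BG, BH, CD |
| Fed-EF ($n=m$) | biased | $1/(\delta\sqrt{TKm})$ | $1/\delta^2$ | BH, CD |
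| SCAFCOM | biased | $1/\sqrt{TKn}$ | $m/(n\delta)$ | none |
| SCAFFOLD-M | none | $1/\sqrt{TKn}$ | $1+m^{2/3}/n$ | none |
| DASHA-PP | unbiased, variance $1/\delta-1$ | – | $1+\sqrt m/(n\delta)$ | smooth samples if $\sigma>0$ |
| **FedNAMS** | biased | $1/\sqrt{TKn}$ | $1+\sqrt m/(n\delta)$ | none |
| **Lower bound** | biased | $1/\sqrt{TKn}$ | $1+\sqrt m/(n\delta)$ | zero-respecting |

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|x\|_A^2=\langle x,Ax\rangle$. Squares, roots, quotients, maxima and minima of vectors are taken entrywise. The symbols $c,C$ and $O(\cdot),\Omega(\cdot)$ involve universal constants only, unless we say otherwise.

## 2. Related Work

**Adaptive and Heterogeneous Federated Learning:** Our server step is AMSGrad (Reddi, Kale and Kumar, 2018) with the max stabilization of Wang et al. (2022) and an optional cap in the spirit of AdaBound (Luo et al., 2019). Without compression, SCAFFOLD-M (Cheng et al., 2024) handles arbitrary heterogeneity with the factor $1+m^{2/3}/n$. Our result with $\delta=1$ lowers this to $1+\sqrt m/n$.

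**Compressed Federated Learning:** Fed-EF (Li and Li, 2023) and SCAFCOM are the closest successors of FedCAMS. For unbiased compressors, MARINA (Gorbunov et al., 2021) and DASHA-PP (Tyurin and Richtárik, 2023) obtain a $\sqrt m$ gain. In particular, our upper bound is already known for exact gradients, an unbiased compressor and a dense downlink. The stochastic versions of those methods need mean-squared smoothness of the samples, which we do not assume. The square-root term coupling noise and compression appears, for homogeneous workers that are always available, in Shadowheart SGD (Tyurin et al., 2024). We borrow its idea of sending several compressions of one minibatch.

**Removing Compression Bias:** Horváth and Richtárik (2021) debias a compressor with the help of a second, unbiased one. Zukerman, Hamoud and Levy (2025) apply randomized telescoping (see Rhee and Glynn, 2015) to a hierarchy of compressors. We apply the same device to repeated residual compression, as used by Huang et al. (2022). What we add is a damping step that gives variance $O(1/\delta)$ for every contractive compressor.

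**Downlink Compression:** Our downlink update is that of EF21-P (Gruntkowska et al., 2023), kept separately for each client. Per-client model copies appear in Philippenko and Dieuleveut (2021). DoCoFL (Dorfman et al., 2023) instead lets clients download an anchor model before they participate.

**Lower Bounds:** We build on the zero-chains of Carmon et al. (2020), the noisy oracle of Arjevani et al. (2023), and the splitting of a chain between two groups of workers, as in Huang et al. (2022). Tyurin (2025) used links that open only when several coordinates are known. He obtained a downlink lower bound, up to logarithms, for homogeneous workers without client sampling. Peng, Tang and Jia (2026) proved the $\sqrt m$ lower bound for individually smooth finite sums, for all randomized algorithms but without compression or noise. One of our instances has the same scaling as theirs.

## 3. Proposed Method

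We consider the nonconvex problem
$$\min_{x\in\mathbb R^d}f(x)=\frac1m\sum_{i=1}^mF_i(x),$$
starting from a point $x_0$ known to all parties. In every round, a uniformly random set of $n$ clients is drawn independently of the past. We put $p=n/m$ and call a round in which a client is drawn a *visit* of that client.

During a visit, the client hears from the server, makes at most $K$ stochastic gradient calls, and returns at most one output of a compressor $\mathcal C$. Idle clients do nothing. The downlink is one of two kinds:

- *Dense:* the server sends uncompressed vectors.
- *Compressed:* the server sends each visiting client at most one output of a compressor $\mathcal C_d$.

The contraction parameters $\delta,\delta_d$ are defined in Assumption 4.3.

### 3.1 Debiased Compression and Collection

Let $\rho=1-\delta/2$. Given $u\in\mathbb R^d$, define
$$e_0=u,\qquad c_j=\tfrac12\mathcal C(e_{j-1}),\qquad e_j=e_{j-1}-c_j .$$
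Draw $J\ge1$ independently, with $\mathbb P(J=j)=(1-\rho)\rho^{j-1}$, and put
$$\mathcal Q(u)=\frac{c_J}{(1-\rho)\rho^{J-1}}.\tag{1}$$
The client performs the first $J-1$ compressions privately and transmits only $\mathcal C(e_{J-1})$. The server obtains $J$ from a seed shared with that client and rescales the message. Lemma C.1 shows that $\mathcal Q$ is unbiased.

The next routine turns $B$ rounds into one unbiased estimate of an average over all clients. Let
$$r=\max\{1,\lfloor pB/2\rfloor\},\qquad \pi=\mathbb P\big(\mathrm{Bin}(B,p)\ge2r-1\big),\qquad \tau=\Big\lceil\sqrt{\tfrac1\pi\big(1+\tfrac2{\delta r}\big)}\Big\rceil.\tag{2}$$

> **Algorithm 1: Collect$(\bar u_1,\dots,\bar u_m)$**, lasting $B$ rounds.
>
> Each target $\bar u_i$ has the form $\nabla F_i(w)-\nabla F_i(w')$ or $\nabla F_i(w)-h_i$.
>
> 1. In its first $r$ visits, client $i$ forms $u_i$ by replacing each gradient in $\bar u_i$ with the mean of $\lfloor rK/2\rfloor$ fresh stochastic gradients.
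> 2. In each of its visits $r,\dots,2r-1$, it sends an independent copy of $\mathcal Q(u_i)$.
> 3. If it completes $2r-1$ visits, $Y_i$ is the mean of the $r$ copies divided by $\pi$. Otherwise $Y_i=0$.
> 4. The server returns $Y=\frac1m\sum_iY_i$.

### 3.2 Federated Nested AMSGrad

> **Algorithm 2: FedNAMS**
>
> **Input:** $x_0$; integers $N,B,T_0$; step size $\eta$; $\beta_1,\beta_2\in[0,1)$; floor $\zeta>0$; cap $\kappa\in[1,\infty]$.
>
> Set $\mathbf m_{-1}=v_{-1}=\hat v_{-1}=0$, $h_i=0$ and $w_i=x_0$. The server keeps track of $h=\frac1m\sum_ih_i$.
>
> **Start-up** ($T_0$ rounds). In its first $r$ visits, client $i$ computes the mean $\hat g_i$ of $rK$ stochastic gradients at $x_0$. In each later visit it sends $\mathcal C(\hat g_i-h_i)$ and adds this message to $h_i$.
>
> **For** $t=0,\dots,N-1$:
>
> 1. **Downlink.** If it is dense, put $w_{i,t}=x_t$. If it is compressed, run $B$ rounds in which each visiting client receives $\mathcal C_d(x_t-w_i)$ and adds it to $w_i$. Then let $w_{i,t}$ be the current $w_i$, for every $i$.
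> 2. **Gradient estimate.**
>    - (a) If $\tau^2\mid t$, repeat $\tau^2$ times: call Collect on the targets $\nabla F_i(w_{i,t})-h_i$, record $h+Y$, and then set $h_i\leftarrow h_i+Y_i/\tau^2$. Let $g_t$ be the mean of the records.
>    - (b) If $\tau\mid t$ and $\tau^2\nmid t$, put $t'=t-\tau$. Let $g_t$ be $g_{t'}$ plus the mean of $\tau$ calls of Collect on the targets $\nabla F_i(w_{i,t})-\nabla F_i(w_{i,t'})$.
>    - (c) If $\tau\nmid t$, put $t'=\tau\lfloor t/\tau\rfloor$. Let $g_t$ be $g_{t'}$ plus one call of Collect on the targets $\nabla F_i(w_{i,t})-\nabla F_i(w_{i,t'})$.
> 3. **Server step.**
> $$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$\hat v_t=\min\{\max(\hat v_{t-1},v_t,\zeta),\,\kappa^2\zeta\},\qquad x_{t+1}=x_t-\eta\,\mathbf m_t/\sqrt{\hat v_t}.$$
>
> **Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{N-1}$.

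For $\kappa=\infty$, Step 3 is the server step of FedCAMS. Two features distinguish the rest of the method.

**Three Time Scales:** Case (a) uses the control variates of DIANA (Mishchenko et al., 2019). Cases (b) and (c) nest gradient differences, as in Zhou, Xu and Gu (2018). Without smooth samples, a difference of stochastic gradients stays noisy however close the two points are. Accumulating differences only at every $\tau$-th step keeps this noise from building up.

**No Synchronization of Models:** The copies $w_{i,t}$ need not agree. The vector $g_t$ is an estimate of $\frac1m\sum_i\nabla F_i(w_{i,t})$, and the differences of this quantity telescope exactly. Downlink errors therefore do not accumulate in the estimator.

## 4. Convergence Analysis

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 4.2 (Bounded Variance).** An oracle call of client $i$ at $x$ uses fresh randomness and returns a vector $g$ with $\mathbb Eg=\nabla F_i(x)$ and $\mathbb E\|g-\nabla F_i(x)\|^2\le\sigma^2$.

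**Assumption 4.3 (Biased Compressor).** For some $\delta\in(0,1]$ and all $u$,
$$\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2.$$
If the downlink is compressed, $\mathcal C_d$ satisfies the same inequality with $\delta_d\in(0,1]$. Randomized compressors use independent randomness in each call.

Assumption 4.3 includes the deterministic compressors of Wang et al. (2022), such as top-$k$ and scaled sign, with $\delta=1-q^2$ in their notation. We write $H$ for an upper bound on $\frac1m\sum_i\|\nabla F_i(x_0)\|^2$. It concerns only the starting point and enters the round count only through a logarithm.

### 4.1 Convergence Analysis for FedNAMS

Let $\chi=0$ for a dense downlink and $\chi=1/\delta_d$ for a compressed one. Put
$$s=\frac{\sigma^2}{K\varepsilon^2},\qquad \Lambda_0=1+\frac1n\Big(s+\min\Big\{\frac s\delta,\sqrt{\frac{ms}\delta}\Big\}+\frac{\sqrt m}\delta\Big),\qquad\Lambda=\Lambda_0+\frac{2m\chi}{n}.$$

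**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, $K\ge2$ and $0<\varepsilon^2\le L\Delta$. Choose*
$$N=\Big\lceil\frac{L\Delta}{\varepsilon^2}\Big\rceil,\quad B=\lceil\Lambda\rceil,\quad T_0=\Big\lceil\frac{2r}p+\frac2{p\delta}\log\Big(1+\frac H{m\varepsilon^2}\Big)\Big\rceil,\quad\eta=\frac{\sqrt\zeta}{4000L}.$$
*Then FedNAMS uses*
$$T=O\Big(\Lambda\,\frac{L\Delta}{\varepsilon^2}+\frac m{n\delta}\log\Big(e+\frac H{m\varepsilon^2}\Big)\Big)\tag{3}$$
*rounds, and its output satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{C\kappa\,\varepsilon^2}{1-\beta_1}\qquad\text{if }\kappa<\infty,\tag{4}$$
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{C\varepsilon}{1-\beta_1}\Big(1+\sqrt{L\Delta/\zeta}\Big)\qquad\text{for every }\kappa\in[1,\infty].\tag{5}$$

**Remark 4.5.** In the analysis of FedCAMS, the upper bound on $\hat v_t$ comes from the bounded gradient assumption. In (4) the cap supplies it. Bound (5) shows that the cap can be dropped if one measures the expected norm. Neither bound has an explicit factor of $d$.

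**Corollary 4.6.** *Treat $\beta_1$ and $\kappa<\infty$ as constants, and let $T\ge Cm/(n\delta)$. With suitable parameters, FedNAMS achieves within $T$ rounds*
$$\begin{aligned}\mathbb E\|\nabla f(\hat x)\|^2=O\bigg(&\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\min\Big\{\sqrt{\frac{L\Delta\sigma^2}{\delta nKT}},\Big(\frac{mL^2\Delta^2\sigma^2}{\delta n^2KT^2}\Big)^{1/3}\Big\}\\&+\frac{L\Delta}T\Big(1+\frac{\sqrt m}{n\delta}+\frac{m\chi}n\Big)+\frac Hm e^{-cn\delta T/m}\bigg).\end{aligned}$$
*For two-way compression with $\delta_d=\delta$, this becomes*
$$O\bigg(\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\frac{mL\Delta}{n\delta T}+\frac Hme^{-cn\delta T/m}\bigg).$$

**Remark 4.7.** The same bounds hold for $\min_t\mathbb E\|\nabla f(x_t)\|^2$, the criterion used for FedCAMS. As $T\to\infty$ the first term dominates, and it depends on neither compressor. With both directions compressed, FedNAMS has the $1/T$ term that SCAFCOM has with a dense downlink.

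**Remark 4.8.** The error analysis uses only $B\ge\Lambda$ and $rK\ge2$. For $K=1$ we may therefore take $B=\lceil\Lambda+4m/n\rceil$, and (3) holds with $\Lambda+m/n$ in place of $\Lambda$. This loses nothing under full participation or with a compressed downlink.

### 4.2 Lower Bounds

Let $x_0=0$. A party *knows* a coordinate once that coordinate has been nonzero in a vector it received or in one of its own stochastic gradients. An algorithm is *zero-respecting* if every query point, every vector submitted for transmission, and the server's output are supported on coordinates known to the party concerned. A compressed message is the result of a fresh compressor call on the submitted vector.

This standard class allows local steps, unlimited memory, entrywise adaptivity and private compressor calls. It contains FedCAMS, SCAFCOM and FedNAMS whenever the compressors do not enlarge supports.

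**Theorem 4.9.** *There is a universal $c>0$ with the following property. Let $m\ge4$, $1\le n\le m$, $K\ge1$, $\sigma\ge0$, $\delta,\delta_d\in(0,1]$ and $0<\varepsilon^2\le cL\Delta$. In some dimension there is an instance satisfying Assumptions 4.1–4.3, with $H\le m\varepsilon^2/c$, on which every zero-respecting algorithm with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ needs*
$$T\ge c\,\Big(\Lambda_0+\chi\max\Big\{1,\frac{m^{1-4\delta_d}}n\Big\}\Big)\frac{L\Delta}{\varepsilon^2}+c\,\frac m{n\delta}$$
*rounds. The compressors in this instance keep each coordinate independently, with probabilities $\delta$ and $\delta_d$.*

**Corollary 4.10.** *In the setting of Theorem 4.9, let $K\ge2$ and consider the class of instances with a given bound $H\ge m\varepsilon^2/c$. Suppose that the downlink is dense, or $\delta_d\le1/\log m$, or $n=\Omega(m)$. Then (3) is the optimal round complexity of zero-respecting algorithms, up to a constant factor and the logarithm in its second term.*

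**Remark 4.11.** For $n=m$, $\sigma=0$ and a dense downlink, our factor $1+1/(\delta\sqrt m)$ can be smaller than the $1/\delta$ in the lower bound of Huang et al. (2022). Their workers share the randomness of the sparsifier. Assumption 4.3 excludes such sharing, but it includes every deterministic contractive compressor.

## 5. Conclusions and Future Work

We have determined the round complexity of zero-respecting nonconvex federated optimization with biased uplink compression and client sampling, up to one logarithm in the start-up cost. An adaptive method attains it, and the same method handles two-way compression with partial participation.

Our bounds on the downlink term differ by a factor of at most $O(m^{4\delta_d})$, which matters when downlink compression is mild and $n\ll m$. Also open are the case $K=1$ with a dense downlink and $n\ll m$, and lower bounds beyond the zero-respecting class. This work is theoretical. We have not optimized constants or run experiments, and our guarantees concern FedNAMS rather than the original FedCAMS iteration.

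## A. Proofs for Section 4.1

### A.1 Proof of Theorem 4.4

*Notation.* Put $\nu=6\sigma^2/(rK)$, $\phi_{i,t}=\nabla F_i(w_{i,t})$ and $\phi_t=\frac1m\sum_i\phi_{i,t}$. Define
$$S=\sum_{t=0}^{N-1}\mathbb E\|x_{t+1}-x_t\|^2,\qquad V_t=\frac1m\sum_i\mathbb E\|\phi_{i,t}-\phi_{i,t-1}\|^2,\qquad V=\sum_{t=1}^{N-1}V_t.$$
All second moments below are finite, by induction over the steps and Lemma C.2. By Cauchy–Schwarz, for $u<t$,
$$\frac1m\sum_i\mathbb E\|\phi_{i,t}-\phi_{i,u}\|^2\le(t-u)\sum_{l=u+1}^tV_l.\tag{6}$$

Let $M_t=g_t-\phi_t$ in case (a), and $M_t=(g_t-\phi_t)-(g_{t'}-\phi_{t'})$ in cases (b) and (c). By Lemma C.2, $M_t$ has mean zero given the history up to the end of Step 1 of iteration $t$. The $M_t$ are therefore orthogonal in $L^2$.

The error $g_t-\phi_t$ is the sum of the $M_u$ along the chain $t,t',(t')',\dots$, which ends at the latest multiple of $\tau^2$. An index of type (c) lies only on its own chain. Any other index lies on at most $\min\{N,\tau^2\}$ chains. Hence
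$$\sum_{t=0}^{N-1}\mathbb E\|g_t-\phi_t\|^2\le\underbrace{\sum_{\text{(c)}}\mathbb E\|M_t\|^2}_{I_1}+\underbrace{\tau^2\sum_{\text{(b)}}\mathbb E\|M_t\|^2}_{I_2}+\underbrace{\min\{N,\tau^2\}\sum_{\text{(a)}}\mathbb E\|M_t\|^2}_{I_3}.$$

**Bounding $I_1$:** Lemma C.2 and (6) give
$$\mathbb E\|M_t\|^2\le\frac{\tau^2}m\Big(\nu+\tau\sum_{l=t'+1}^tV_l\Big).$$
Each $V_l$ occurs for at most $\tau$ values of $t$, so $I_1\le(\tau^2N\nu+\tau^4V)/m$.

**Bounding $I_2$:** Averaging $\tau$ calls divides the preceding bound on $\mathbb E\|M_t\|^2$ by $\tau$. There are at most $N/\tau$ indices of type (b), and their intervals $(t',t]$ are disjoint. Thus
$$I_2\le\tau^2\cdot\frac\tau m\Big(\frac N\tau\nu+\tau V\Big)=\frac{\tau^2N\nu+\tau^4V}m.$$

**Bounding $I_3$:** Fix $t=k\tau^2$. Consider one call of Collect, with targets $\bar u_i=\phi_{i,t}-h_i$. The next target is $\bar u_i-Y_i/\tau^2$. By Lemma C.2, conditionally on the past,
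$$\mathbb E\|\bar u_i-Y_i/\tau^2\|^2\le\Big(1-\frac2{\tau^2}\Big)\|\bar u_i\|^2+\frac{\|\bar u_i\|^2+\nu}{\tau^2}=\Big(1-\frac1{\tau^2}\Big)\|\bar u_i\|^2+\frac\nu{\tau^2}.$$
Let $P_k$ be the value of $\frac1m\sum_i\mathbb E\|\phi_{i,t}-h_i\|^2$ before the first call. After $l$ calls this quantity is at most $(1-\tau^{-2})^lP_k+\nu$.

The errors of the $\tau^2$ records are martingale differences. By Lemma C.2, each has second moment at most $\frac{\tau^2}m(P_k+2\nu)$. Therefore
$$\mathbb E\|M_t\|^2\le(P_k+2\nu)/m.$$

The $h_i$ then stay fixed until iteration $t+\tau^2$. If that iteration exists, (6) gives
$$P_{k+1}\le2\Big(\frac{P_k}e+\nu\Big)+2\tau^2\sum_{l=t+1}^{t+\tau^2}V_l.$$
Let $E=\lceil N/\tau^2\rceil$ be the number of indices of type (a). Summing and using $2/e\le3/4$, we get $\sum_kP_k\le4P_0+8E\nu+8\tau^2V$. Moreover $\min\{N,\tau^2\}E\le2N$, and $P_0\le\nu+2m\varepsilon^2$ by Lemma C.4. Hence
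$$I_3\le\frac{4NP_0+20N\nu+8\tau^4V}m\le8N\varepsilon^2+\frac{24N\nu+8\tau^4V}m.$$

**Combining the three bounds:** By Lemma C.3,
$$I_1+I_2+I_3\le8N\varepsilon^2+26N\frac{\tau^2\nu}m+10\frac{\tau^4}mV\le44936\,N\varepsilon^2+51840\,V.$$
Put $Z=\sum_{t<N}\|g_t-\nabla f(x_t)\|^2$ and $c_0=10^6$. Lemma C.5 gives $V\le9L^2S$ and
$$\mathbb EZ\le2(I_1+I_2+I_3)+2L^2S\le c_0(N\varepsilon^2+L^2S).\tag{7}$$

**The adaptive step:** Let $\gamma=1/(4000L)$ and $A_t=\mathrm{diag}(\sqrt{\zeta/\hat v_t})$. Then $x_{t+1}=x_t-\gamma A_t\mathbf m_t$. The matrices $A_t$ are nonincreasing in $t$ and satisfy $\kappa^{-1}I\preceq A_t\preceq I$. Put
$$U=\sum_{t<N}\|\mathbf m_t\|_{A_t}^2,\qquad W=\sum_{t<N}\|g_t\|_{A_t}^2.$$
Taking squared $A_t$-norms in $\beta_1\mathbf m_{t-1}=\mathbf m_t-(1-\beta_1)g_t$ gives
$$2(1-\beta_1)\langle g_t,A_t\mathbf m_t\rangle=\|\mathbf m_t\|_{A_t}^2-\beta_1^2\|\mathbf m_{t-1}\|_{A_t}^2+(1-\beta_1)^2\|g_t\|_{A_t}^2.$$
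Since $A_t$ is nonincreasing and $\mathbf m_{-1}=0$, on every sample path
$$\sum_{t<N}\langle g_t,A_t\mathbf m_t\rangle\ge\frac{1+\beta_1}2U+\frac{1-\beta_1}2W.\tag{8}$$
Smoothness, Young's inequality and $A_t^2\preceq A_t$ give
$$\frac{f(x_{t+1})-f(x_t)}\gamma\le-\langle g_t,A_t\mathbf m_t\rangle+\|g_t-\nabla f(x_t)\|^2+\Big(\frac14+\frac{L\gamma}2\Big)\|\mathbf m_t\|_{A_t}^2.$$
Summing over $t$ and using (8), we obtain
$$\frac{1-\beta_1}2W+\frac18U\le\frac\Delta\gamma+Z.$$
Now take expectations and apply (7), noting that $c_0L^2S\le c_0L^2\gamma^2\,\mathbb EU=\mathbb EU/16$. This gives
$$\frac{1-\beta_1}2\mathbb EW+\frac1{16}\mathbb EU\le4000L\Delta+c_0N\varepsilon^2\le2c_0N\varepsilon^2.$$
Consequently
$$\mathbb EW\le\frac{4c_0N\varepsilon^2}{1-\beta_1},\qquad\mathbb EZ\le3c_0N\varepsilon^2.\tag{9}$$
Since $\sum_{t<N}\|\nabla f(x_t)\|^2\le2\kappa W+2Z$, bound (4) follows.

For (5), put $X=\sum_{t<N}\|g_t\|^2$. Every entry of $\hat v_t$ is at most $\max\{\zeta,X\}$, so $X\le W\max\{1,\sqrt{X/\zeta}\}$. Thus $\sqrt X\le\sqrt W+W/\sqrt\zeta$, and
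$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\mathbb E\sqrt X+\mathbb E\sqrt Z}{\sqrt N}\le\sqrt{\frac{\mathbb EW}N}+\frac{\mathbb EW}{\sqrt{N\zeta}}+\sqrt{\frac{\mathbb EZ}N}.$$
Together with (9) and $N\varepsilon^2\le2L\Delta$, this proves (5).

**Counting rounds:** Cases (a), (b) and (c) make at most $N+\tau^2$, $N$ and $N$ calls of Collect, respectively. Step 1 takes at most $NB$ rounds in total. Hence $T\le T_0+4NB+\tau^2B$. Lemma C.3 and $2r/p\le2/p+B$ now give (3). ∎

### A.2 Proof of Corollary 4.6

Let $\varepsilon^2$ be a large constant times the expression inside the first $O(\cdot)$. If $\varepsilon^2>L\Delta$, output $x_0$, which satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$.

Otherwise apply Theorem 4.4. The first three terms of $\varepsilon^2$ make each term of $\Lambda L\Delta/\varepsilon^2$ a small fraction of $T$. The last one bounds the second term of (3) by $2m/(n\delta)+cT$. For suitable $c$ and $C$, the method therefore stops within $T$ rounds.

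If $\delta_d=\delta$, then $\sqrt{ms/\delta}\le s+m/\delta$ gives $\Lambda=O((s+m/\delta)/n)$. The same argument yields the second bound. ∎

## B. Proofs for Section 4.2

The notation introduced in this appendix is local to it.

### B.1 A Chain of Wide Blocks

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $z\in\mathbb R^D$ define
$$\Gamma(z)=\psi\Big(\frac4D\sum_{l=1}^D\psi(\sqrt Dz_l)-2\Big),\qquad R(z)=\frac12\operatorname{dist}^2\big(z,[0,D^{-1/2}]^D\big).$$
The gate $\Gamma$ has the following properties.

- $\Gamma(z)=0$ if $z$ has at most $D/2$ nonzero entries.
- If $\Gamma(z)<1$, then more than $D/4$ entries of $z$ are smaller than $D^{-1/2}$.
- $\partial_l\Gamma\ge0$, and $\partial_l\Gamma(z)=0$ unless $0<z_l<D^{-1/2}$.
- $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are bounded independently of $D$. Indeed, the argument of the outer $\psi$ has gradient norm at most $4\|\psi'\|_\infty$ and a diagonal Hessian of norm at most $4\|\psi''\|_\infty$.

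For $x=(x^1,\dots,x^N)\in(\mathbb R^D)^N$, with the convention $\Gamma(x^0)=1$, let
$$G_i(x)=\sum_{j=1}^N\Big[R(x^j)-\Gamma(x^{j-1})\big(1+P_{ij}(x^j)\big)\Big],\qquad G=\frac1m\sum_iG_i.$$
The functions $P_{ij}$ will be chosen so that $P=\frac1m\sum_iP_{ij}$ does not depend on $j$ and is one of
$$D^{-1/2}\sum_l\tanh z_l,\qquad\tanh\Big(D^{-1/2}\sum_lz_l\Big),\qquad D^{-1/2}\sum_lz_l.$$
In each case $P(0)=0$ and $0\le\partial_lP\le D^{-1/2}$, so $|P(z)|\le\|z\|$. Also $\partial_lP(z)\ge c_1D^{-1/2}$ whenever $\|z\|\le3$, where $c_1=\tanh'(3)$.

**Lemma B.1.**

1. *$G(0)-\inf G\le3N$.*
2. *If $|P_{ij}|$, $\|\nabla P_{ij}\|$ and $\|\nabla^2P_{ij}\|$ are at most $a$ everywhere, where $a\ge1$, then $\nabla G_i$ is $c_2a$-Lipschitz for a universal $c_2$.*
3. *If $x^j_l=0$, then $\partial_{jl}G_i(x)=-\Gamma(x^{j-1})\,\partial_lP_{ij}(x^j)$.*
4. *If $\Gamma(x^N)<1$, then $\|\nabla G(x)\|\ge c_1/2$.*

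*Proof.* (1) We have $G(0)=-1$. The $j$-th summand of $G$ is at least $\frac12(\|x^j\|-1)_+^2-1-\|x^j\|\ge-5/2$.

(2) The map $\nabla R$ is 1-Lipschitz. Each product term has Hessian norm $O(a)$, and each block occurs in at most two product terms.

(3) This follows from
$$\partial_{jl}G_i=\partial_lR(x^j)-\Gamma(x^{j-1})\partial_lP_{ij}(x^j)-\partial_l\Gamma(x^j)\big(1+P_{i,j+1}(x^{j+1})\big),\tag{10}$$
where the last term is absent for $j=N$.

(4) We may assume $\|\nabla G(x)\|\le1$. Formula (10) holds for $G$ with $P$ in place of the $P_{ij}$. It gives $\partial_{jl}G\le x^j_l$ when $x^j_l<0$, and $\partial_{jl}G\ge x^j_l-2D^{-1/2}$ when $x^j_l>2D^{-1/2}$.

Every block is therefore within distance $1$ of $[0,2D^{-1/2}]^D$. It follows that $\|x^j\|\le3$ and $P(x^j)\ge P(\min\{x^j,0\})\ge-1$ for all $j$.

Let $j$ be the first index with $\Gamma(x^j)<1$, so that $\Gamma(x^{j-1})=1$. More than $D/4$ entries satisfy $x^j_l<D^{-1/2}$. For each of them, the first and third terms of (10) contribute nonpositive amounts, and the second contributes at most $-c_1D^{-1/2}$. Hence $\|\nabla G(x)\|\ge c_1/2$. ∎

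### B.2 Proof of Theorem 4.9

It suffices to prove the terms of the bound on separate instances and then take the hardest instance.

*Scaling.* Suppose the $\nabla G_i$ are $\ell$-Lipschitz. Put $\alpha=4\varepsilon/c_1$ and
$$F_i(x)=\frac{\ell\alpha^2}LG_i\Big(\frac{Lx}{\ell\alpha}\Big).$$
Assumption 4.1 holds for any $N\le L\Delta/(3\ell\alpha^2)$. Unless stated otherwise, we take the largest such $N$. By Lemma B.1(4), $\|\nabla f(x)\|\ge2\varepsilon$ whenever $x^N$ has at most $D/2$ nonzero entries. In all instances below, $\|\nabla F_i(0)\|=\alpha\|\nabla P_{i1}(0)\|\le3\sqrt m\,\alpha$, which gives the bound on $H$.

*Ownership.* Client $i$ *owns* coordinate $(j,l)$ if $\partial_lP_{ij}\not\equiv0$. By Lemma B.1(3), an oracle call can reveal a new coordinate of block $j$ only to an owner. For $j\ge2$, that owner must already know more than $D/2$ coordinates of block $j-1$. We use two patterns.

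- *Individual ownership.* Take $D=m$ and $P_{ij}(z)=\sqrt m\tanh z_i$. Then $\ell=c_2\sqrt m$. Let $t_j$ be the first round at whose end the server knows more than $m/4$ coordinates of block $j$.
- *Alternating ownership.* Split the clients into groups $\mathcal I_0,\mathcal I_1$ of sizes $\lfloor m/2\rfloor,\lceil m/2\rceil$. Put $P_{ij}(z)=\frac m{|\mathcal I_{j\bmod2}|}\tanh(D^{-1/2}\sum_lz_l)$ for $i\in\mathcal I_{j\bmod2}$, and $P_{ij}=0$ otherwise. Then $\ell=3c_2$, so $N=\Omega(L\Delta/\varepsilon^2)$, and $N\ge2$ if $c$ is small. Let $t_j$ be the first round at whose end the server knows some coordinate of block $j$.

Set $t_0=0$. In both patterns,
$$\text{no party knows a coordinate of block }j+1\text{ before round }t_j+1.\tag{11}$$
To see this for $j\ge1$, consider the first client to discover such a coordinate. It knows more than $D/2$ coordinates of block $j$. It owns at most one of them in the first pattern and none in the second. The others came from the server, which knew them at the end of an earlier round. Since $m/2-1\ge m/4$, (11) follows. In particular, the finite $t_j$ are strictly increasing.

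*From stages to rounds.* Call stage $j$ *short* if $t_j<\infty$ and $t_{j+1}\le t_j+\theta$. Suppose that each of $N'\ge1$ specified stages is short with conditional probability at most $1/4$, given the history up to $t_j$.

By Markov's inequality, with probability at least $1/2$ fewer than $N'/2$ of them are short, and then $t_N>N'\theta/2$. An algorithm that stops by round $N'\theta/2$ therefore has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. So any successful algorithm has
$$T>N'\theta/2.\tag{12}$$
Alternating ownership with $\theta=1/2$ already gives $T=\Omega(L\Delta/\varepsilon^2)$.

**The uplink terms:** Use individual ownership and exact gradients. By (11), the server knows nothing of block $j+1$ at time $t_j$. It can first learn $(j+1,i)$ only from a message of client $i$ in which the sparsifier keeps that coordinate.

The expected number of such messages in $\theta$ rounds is at most $n\delta\theta$, and more than $m/4$ are needed. By Markov's inequality, (12) applies with $N'=N$ and $\theta=m/(16n\delta)$. If $N\ge1$, we obtain
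$$T=\Omega\Big(\frac{Nm}{n\delta}\Big)=\Omega\Big(\frac m{n\delta}+\frac{\sqrt m}{n\delta}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

If the scaling gives $N=0$, then $L\Delta/\varepsilon^2=O(\sqrt m)$, and it suffices to prove $T=\Omega(m/(n\delta))$. In that case take one block and $P_{i1}(z)=\sqrt m\,z_i$. Now $\ell=1$, so one block is admissible for small $c$, and the same argument applies.

**The noise terms:** Let $\sigma>0$ and use alternating ownership with $D=1$. At a query $x$, let $j^*$ be one more than the index of the last nonzero coordinate, with $j^*=1$ at $x=0$. The oracle returns $\nabla F_i(x)$ with coordinate $j^*$, if it exists, multiplied by $\xi/\lambda$. Here $\xi$ is a fresh Bernoulli$(\lambda)$ variable and $1/\lambda=1+\sigma^2/(9\alpha^2)$.

By Lemma B.1(3), that coordinate of $\nabla F_i(x)$ has magnitude at most $3\alpha$, so Assumption 4.2 holds. Moreover $K\lambda\le c_3/s$, where $c_3=144/c_1^2$.

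By (11), a query that reveals coordinate $j+1$ by round $t_{j+1}$ has $j^*=j+1$. A short stage therefore requires a client and two of its visits within the $\theta$ rounds, possibly equal, such that:

- one of its $K$ coins equals $1$ in the first visit;
- the sparsifier keeps coordinate $j+1$ in the second.

Put $b=n\theta$. A union bound over the first event alone bounds the probability by $bK\lambda$. A union bound over both events bounds it by $m(\theta p+\theta^2p^2)K\lambda\delta$. The probability of a short stage is thus at most
$$\frac{c_3}s\min\Big\{b,\ \delta\Big(b+\frac{b^2}m\Big)\Big\}.$$
This is at most $1/4$ for $b=\frac1{8c_3}\max\big\{s,\min\{s/\delta,\sqrt{ms/\delta}\}\big\}$. Now (12) gives both noise terms of $\Lambda_0$.

**The downlink term:** Suppose the downlink is compressed. Use alternating ownership with $D=\lceil8\log(8m)\rceil$ and exact gradients, and consider stages $j=1,\dots,N-1$. At time $t_j$, the owners of block $j+1$ know nothing of block $j$. Before the stage can end, one of them must receive more than $D/2$ coordinates of block $j$.

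Let $k=\lfloor1/(4\delta_d)\rfloor$. Each coordinate is kept in at least one of a client's next $k$ messages with probability at most $1/4$, independently over coordinates. By Hoeffding's inequality and a union bound, the probability that some client receives more than $D/2$ coordinates of the block in these messages is at most $me^{-D/8}\le1/8$.

Outside this event, a short stage requires some client to have $k+1>1/(4\delta_d)$ visits in $\theta$ rounds. This is impossible for $\theta=1/(8\delta_d)$. For $\theta=(8m)^{-4\delta_d}/(4ep\delta_d)$, its probability is at most
$$m\Big(\frac{ep\theta}{k+1}\Big)^{k+1}\le m(8m)^{-4\delta_d(k+1)}\le\frac18.$$
Applying (12) with the larger of the two values of $\theta$ gives
$$T=\Omega\Big(\frac1{\delta_d}\max\Big\{1,\frac{m^{1-4\delta_d}}n\Big\}\frac{L\Delta}{\varepsilon^2}\Big).\qquad∎$$

### B.3 Proof of Corollary 4.10

Apply Theorem 4.4 with fixed $\beta_1$ and $\kappa<\infty$, and with $\varepsilon$ divided by a constant. This changes (3) by a constant factor. If $\delta_d\le1/\log m$, then $m^{-4\delta_d}\ge e^{-4}$. If $n=\Omega(m)$, then $m\chi/n=O(\chi)$. For a dense downlink, $\chi=0$. In all three cases the coefficient of $L\Delta/\varepsilon^2$ in Theorem 4.9 is $\Omega(\Lambda)$. ∎

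## C. Supporting Lemmas

**Lemma C.1.** *The map (1) satisfies $\mathbb E\mathcal Q(u)=u$ and $\mathbb E\|\mathcal Q(u)\|^2\le(2/\delta-1)\|u\|^2$.*

*Proof.* We have $e_j+c_j=e_{j-1}$ and $e_j-c_j=e_{j-1}-\mathcal C(e_{j-1})$. The parallelogram law and Assumption 4.3 give
$$\mathbb E\|e_j\|^2+\mathbb E\|c_j\|^2=\tfrac12\mathbb E\|e_{j-1}\|^2+\tfrac12\mathbb E\|e_{j-1}-\mathcal C(e_{j-1})\|^2\le\rho\,\mathbb E\|e_{j-1}\|^2.$$
Dividing by $\rho^j$ and telescoping, we get $\sum_j\rho^{-j}\mathbb E\|c_j\|^2\le\|u\|^2$. Hence
$$\mathbb E\|\mathcal Q(u)\|^2=\sum_j\frac{\mathbb E\|c_j\|^2}{(1-\rho)\rho^{j-1}}\le\frac\rho{1-\rho}\|u\|^2=\Big(\frac2\delta-1\Big)\|u\|^2.$$
Finally $\mathbb E\|e_j\|^2\le\rho^j\|u\|^2$, so $\mathbb E\mathcal Q(u)=\sum_j\mathbb Ec_j=u-\lim_j\mathbb Ee_j=u$. ∎

**Lemma C.2.** *Let $rK\ge2$ and $\nu=6\sigma^2/(rK)$. Conditionally on the history before a call of Collect,*
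$$\mathbb EY_i=\bar u_i,\qquad\mathbb E\|Y_i\|^2\le\tau^2(\|\bar u_i\|^2+\nu),\qquad\mathbb E\|Y-\mathbb EY\|^2\le\frac{\tau^2}m\Big(\nu+\frac1m\sum_i\|\bar u_i\|^2\Big).$$

*Proof.* For the analysis, generate every client's samples and $r$ compressed copies in advance, independently of the visits. Let $q_i$ be the mean of the copies, and let $\iota_i$ indicate that client $i$ has at least $2r-1$ visits. Then $Y_i=\iota_iq_i/\pi$ and $\mathbb E\iota_i=\pi$.

Since $\lfloor rK/2\rfloor\ge rK/3$, the vector $u_i$ has mean $\bar u_i$ and variance at most $\nu$. By Lemma C.1,
$$\mathbb Eq_i=\bar u_i,\qquad\mathbb E\|q_i\|^2\le\Big(1+\frac2{\delta r}\Big)(\|\bar u_i\|^2+\nu).$$
This proves the first two claims.

For $i\ne j$, let $\vartheta=\operatorname{Cov}(\iota_i,\iota_j)/\pi^2$. It does not depend on the pair, and $\vartheta\ge-1$. We claim that $\vartheta\le0$, which is clear if $n=m$. Otherwise, given that client $i$ has $k$ visits, the number of visits of client $j$ is distributed as the independent sum
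$$\mathrm{Bin}\Big(k,\frac{n-1}{m-1}\Big)+\mathrm{Bin}\Big(B-k,\frac n{m-1}\Big).$$
This is stochastically nonincreasing in $k$, whereas $\iota_i$ is nondecreasing in $k$. The claim follows from Chebyshev's association inequality. Therefore
$$m^2\,\mathbb E\|Y-\mathbb EY\|^2=\sum_i\mathbb E\|Y_i\|^2-(1+\vartheta)\sum_i\|\bar u_i\|^2+\vartheta\Big\|\sum_i\bar u_i\Big\|^2\le\sum_i\mathbb E\|Y_i\|^2.\qquad∎$$

**Lemma C.3.** *If $B\ge\Lambda$, then*
$$\tau^2\le8+\frac{64m}{\delta nB}\le72\sqrt m,\qquad\frac{\tau^2\nu}m\le1728\,\varepsilon^2.$$

*Proof.* Put $\mu=pB$, $b=nB=m\mu$ and $\omega=\frac1\pi(1+\frac2{\delta r})$. Then $\tau^2\le4\omega$ and $\nu=6s\varepsilon^2/r$.

If $\mu<1$, then $r=1$ and $\pi\ge1-e^{-\mu}\ge\mu/2$. Hence
$$\omega\le\frac6{\delta\mu},\qquad\frac{\omega\nu}{m\varepsilon^2}\le\frac{36s}{\delta b}.$$

If $\mu\ge1$, then $r\ge\mu/4$ and $2r-1\le\lfloor\mu\rfloor$. A binomial variable with mean $\mu$ has a median in $[\lfloor\mu\rfloor,\lceil\mu\rceil]$ (Kaas and Buhrman, 1980), so $\pi\ge1/2$. Hence
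$$\omega\le2+\frac{16}{\delta\mu},\qquad\frac{\omega\nu}{m\varepsilon^2}\le\frac{48s}b+\frac{384\,ms}{\delta b^2}.$$

The first claim now follows from $b\ge\sqrt m/\delta$. For the second, $B\ge\Lambda$ gives $b\ge s$ and $\min\{\frac s{\delta b},\frac{ms}{\delta b^2}\}\le1$. This minimum is its first entry when $\mu<1$ and its second when $\mu\ge1$. In both cases $\omega\nu/m\le432\,\varepsilon^2$. ∎

**Lemma C.4.** *After the start-up, $\frac1m\sum_i\mathbb E\|h_i-\nabla F_i(x_0)\|^2\le\nu+2m\varepsilon^2$.*

*Proof.* Generate each $\hat g_i$ in advance. It has variance at most $\nu/6$. Given that client $i$ has $k$ visits,
$$\mathbb E\|h_i-\hat g_i\|^2\le e^{-\delta(k-r)}\,\mathbb E\|\hat g_i\|^2.$$
For $k>r$ this follows from Assumption 4.3, and for $k\le r$ from $h_i=0$.

Since $k\sim\mathrm{Bin}(T_0,p)$ and $1-e^{-\delta}\ge\delta/2$,
$$\mathbb Ee^{-\delta(k-r)}\le e^{\delta r-p\delta T_0/2}\le\Big(1+\frac H{m\varepsilon^2}\Big)^{-1}.$$
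The quantity in the lemma is therefore at most
$$\frac\nu3+\frac{2(H+\nu/6)}{1+H/(m\varepsilon^2)}\le\nu+2m\varepsilon^2.\qquad∎$$

**Lemma C.5.** *If $B\ge\Lambda$, then, in the notation of Appendix A,*
$$\sum_{t<N}\mathbb E\|\phi_t-\nabla f(x_t)\|^2\le L^2S,\qquad V\le9L^2S.$$

*Proof.* For a dense downlink both claims are immediate. Otherwise fix $i$ and let $a_t=\mathbb E\|w_{i,t}-x_t\|^2$, so that $a_0=0$.

Each round of Step 1 multiplies the expected squared error of client $i$ by at most $1-p\delta_d$. Since $pB\delta_d\ge2$, the $B$ rounds multiply it by at most $1/4$. Thus
$$a_t\le\tfrac14\mathbb E\|w_{i,t-1}-x_t\|^2\le\tfrac12a_{t-1}+\tfrac12\mathbb E\|x_t-x_{t-1}\|^2,$$
and so $\sum_ta_t\le S$. It follows that
$$\sum_{t=1}^{N-1}\mathbb E\|w_{i,t}-w_{i,t-1}\|^2\le3\sum_{t=1}^{N-1}\big(a_t+a_{t-1}+\mathbb E\|x_t-x_{t-1}\|^2\big)\le9S.$$
Assumption 4.1 and Jensen's inequality complete the proof. ∎

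## D. Additional Discussions

**Local computation:** Each uplink message takes $2/\delta$ compressor calls in expectation, of which only one is transmitted. Without a shared seed, the client can also send $J$, at an expected cost of $O(\log(2/\delta))$ bits. FedNAMS spends its $K$ oracle calls on minibatches rather than on local SGD steps. Theorem 4.9 allows both, so local steps cannot improve the worst-case coefficient of $L\Delta/\varepsilon^2$ in the regimes of Corollary 4.10.

**Downlink traffic and memory:** With a dense downlink, a visiting client receives at most two vectors, $x_t$ and $x_{t'}$. With a compressed downlink, the server keeps one model copy per client. In both cases each client stores $O(1)$ vectors. The copy $w_i$ does not change while client $i$ is idle, so on its next visit the client can identify $w_{i,t}$ and $w_{i,t'}$ from the round number and its stored copies.
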